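# A Short Proof of the Optimality Condition for the Minimum-Cost Norm Path Problem

Claude

*Autonomous unpublished manuscript*

In a network with $k$ nonnegative costs per arc, the minimum-cost norm path problem asks for a path whose cost vector has the least Euclidean norm. The labeling algorithm of Paixão, Martins, Rosa, and Santos relies on a condition that compares two labels of a node by searching through subsets of the criteria. The condition decides whether the label that is worse at the ideal completion can draw level with the other without exceeding a given upper bound. We prove it by choosing one subset with the least ratio and writing one chain of inequalities. The proof uses no calculus, no multiplier theorem, and no existence result beyond the minimum of a finite set. A label that fails the condition cannot lead to an optimal path. A label that passes does so in some network with the same data, although not necessarily in the given one.

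**Keywords:** dominance relation; multiobjective shortest path; labeling algorithm

## 1. INTRODUCTION

The multiobjective shortest path problem (MSPP) can be solved by labeling algorithms [10], but the number of nondominated paths may be exponential [6]. Paixão, Martins, Rosa, and Santos [11] proposed selecting the path whose cost vector is nearest to the origin. For recent approximation results on this problem and its $\ell_p$ versions, see [2].

A subpath of a minimum-norm path need not have minimum norm, so several labels must be kept at each node. The main theorem of [11], Theorem 3 there, gives the condition used to discard labels. Its proof introduces $k+1$ squared variables, differentiates a Lagrangian, and separates the stationary points into cases. We know of no later proof of that theorem.

The underlying minimization is, however, a continuous quadratic knapsack problem [1, 9], closely related to projection onto a simplex [8]. Its solution is known to be determined by a single threshold. Wang and Carreira-Perpiñán [13] give a simple derivation for the simplex from the Karush–Kuhn–Tucker theorem, and Perez et al. [12] treat the weighted case by the same theorem. Other derivations use Moreau's identity [3], or a threshold equation followed by a perturbation argument [7]. Once the threshold is available, every subset of the coordinates is known to give a bound on it. This fact drives the algorithms in [4, 12].

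In this paper, we run the last observation backward and *define* the threshold as the best subset bound. The subset attaining it is automatically admissible, and its optimality follows from the elementary sufficiency argument for multipliers, as in Everett [5]. The threshold formula, the subset bound, and the sufficiency argument are thus not new. Our contribution is to arrange them into a self-contained proof that needs neither an optimality theorem, nor a root of a threshold equation, nor sorting.

One point of interpretation must be settled. Theorem 3 of [11] says that an optimum "can be found" from a label satisfying the condition. Read as a guarantee about the given network, this is false (Section 4.2). The precise assertion treated in its proof is that the condition decides inequality (1) of [11]. That equivalence is our Theorem 1, for every $k$ and with the same formulas. Corollary 1 and Theorem 2 then state exactly what the condition implies about paths.

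## 2. THE MSPP AND RELATED PROBLEMS

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a finite directed network with initial node $s$, terminal node $t$, and arc costs in $(\mathbb R_0^+)^k$. As in [11], a path may repeat nodes. The sum of the cost vectors of the arcs of a path $p$ is denoted by $f(p)$, and the concatenation of $p$ and $q$ by $p\diamond q$. The set $\mathcal P$ of paths from $s$ to $t$ is assumed nonempty.

Inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_1,\dots,\mathbf e_k$ are the unit vectors. A *label* of a node $j$ is the cost of a path from $s$ to $j$. It is *nondominated* if no different label of $j$ is less than or equal to it.

### 2.1. The Path with Minimum-cost Norm Value

An *optimal path* is a solution $p^*_{norm}$ of

$$\min\{\|f(p)\| : p\in\mathcal P\}.\tag{minNorm}$$

For a node $j$ from which $t$ can be reached, let $\Pi^*_i(j)$ be the cost of a shortest path from $j$ to $t$ under criterion $i$ alone. Every path $q$ from $j$ to $t$ satisfies $f(q)\ge\Pi^*(j)$, so we call $\Pi^*(j)$ the *ideal completion* at $j$.

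### 2.2. The Path with Minimum-cost Sum Value

Put $f_{sum}(p)=\sum_i f_i(p)$, and let $p^*_{sum}$ solve the ordinary shortest path problem

$$\min\{f_{sum}(p) : p\in\mathcal P\}.\tag{minSum}$$

Both algorithms of [11] start from the upper bound $\alpha=\|f(p^*_{sum})\|$ on the value of (minNorm).

## 3. ALGORITHMS

### 3.1. Labeling Algorithm

Let $\mathbf a$ and $\mathbf b$ be labels of $j$, let $\boldsymbol\pi=\Pi^*(j)$, and suppose that $\|\mathbf a+\boldsymbol\pi\|<\|\mathbf b+\boldsymbol\pi\|$. The question is whether some completion $\mathbf c\ge\boldsymbol\pi$ makes $\mathbf b$ as good as $\mathbf a$ while respecting the bound $\alpha$. Write

$$\mathbf u=\mathbf b+\boldsymbol\pi,\qquad \mathbf d=\mathbf a-\mathbf b,\qquad \delta=\tfrac12\left(\|\mathbf b+\boldsymbol\pi\|^2-\|\mathbf a+\boldsymbol\pi\|^2\right)>0,\qquad I=\{i: d_i>0\}.$$

**Definition 1.** *For a nonempty set $S\subseteq I$, let*

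$$\lambda_S=\frac{\delta+\sum_{i\in S}d_iu_i}{\sum_{i\in S}d_i^2},\qquad c^S_i=\begin{cases}\lambda_Sd_i-b_i,& i\in S,\\ \pi_i,& i\notin S.\end{cases}$$

*The set $S$ is* admissible *if $\lambda_S\ge\max_{i\in S}u_i/d_i$, that is, if $\mathbf c^S\ge\boldsymbol\pi$.*

These are the quantities $\lambda$ and $\mathbf c$, and the restriction on $\lambda$, in Theorem 3 of [11]. The labels are assumed nondominated there, but we do not need this.

**Theorem 1.** *Let $\mathbf a,\mathbf b,\boldsymbol\pi\in(\mathbb R_0^+)^k$ satisfy $\|\mathbf a+\boldsymbol\pi\|<\|\mathbf b+\boldsymbol\pi\|$, and let $\alpha\in\mathbb R$. The following are equivalent:*

*(A) Some $\mathbf c\ge\boldsymbol\pi$ satisfies $\|\mathbf b+\mathbf c\|\le\|\mathbf a+\mathbf c\|$ and $\|\mathbf b+\mathbf c\|\le\alpha$.*

*(B) Some admissible $S\subseteq I$ satisfies $\|\mathbf b+\mathbf c^S\|\le\alpha$.*

*Moreover, any nonempty $S\subseteq I$ with the least $\lambda_S$ is admissible, and it satisfies (B) whenever (A) holds.*

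**Proof.** Expanding the squares, and using the definition of $\lambda_S$, gives

$$\|\mathbf a+\mathbf c\|^2-\|\mathbf b+\mathbf c\|^2=2\big(\mathbf d\cdot(\mathbf c-\boldsymbol\pi)-\delta\big),\qquad \mathbf d\cdot(\mathbf c^S-\boldsymbol\pi)=\delta.\tag{1}$$

So (B) implies (A), with $\mathbf c=\mathbf c^S$. If $I=\emptyset$, then $\mathbf d\le\mathbf 0$ and both statements fail.

Otherwise, choose $S$ with the least $\lambda_S$, and put $\lambda=\lambda_S>0$. Then

$$\sum_{i\in T}d_i(\lambda d_i-u_i)\le\delta\quad\text{for every }T\subseteq I,\quad\text{with equality for }T=S.$$

A subset with the largest sum contains no negative term and omits no positive one. Hence

$$\lambda d_i\ge u_i\quad(i\in S),\qquad \lambda d_i\le u_i\quad(i\notin S),\tag{2}$$

where for $i\notin I$ we use $d_i\le0\le u_i$. In particular, $S$ is admissible.

Now let $\mathbf c$ be as in (A), and put $\mathbf z=\mathbf b+\mathbf c^S$. Then

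$$\|\mathbf b+\mathbf c\|^2-\|\mathbf z\|^2\;\ge\;2\,\mathbf z\cdot(\mathbf c-\mathbf c^S)\;\ge\;2\lambda\,\mathbf d\cdot(\mathbf c-\mathbf c^S)\;\ge\;0.$$

The first inequality drops the square $\|\mathbf c-\mathbf c^S\|^2$. The second holds term by term: on $S$ we have $z_i=\lambda d_i$, and off $S$ we have $z_i=u_i\ge\lambda d_i$ and $c_i\ge\pi_i=c_i^S$. The third follows from (1). Thus $\|\mathbf z\|\le\|\mathbf b+\mathbf c\|\le\alpha$. ■

This completes the proof of the condition. The rest of the subsection gives its consequences, beginning with the one that justifies discarding labels.

**Corollary 1.** *Let $\mathbf a$ and $\mathbf b$ be the costs of paths $p_a$ and $p_b$ from $s$ to $j$. Suppose that $\|\mathbf a+\boldsymbol\pi\|<\|\mathbf b+\boldsymbol\pi\|$ for $\boldsymbol\pi=\Pi^*(j)$, and that $\alpha\ge\|f(p^*_{norm})\|$. If (B) fails, no optimal path begins with $p_b$.*

**Proof.** If $p_b\diamond q$ is optimal, its norm is at most $\alpha$ and at most the norm of $p_a\diamond q$. So $\mathbf c=f(q)$ satisfies (A), and (B) holds. ■

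Although (B) refers to $2^{|I|}-1$ sets, the sorting method of [8, 9] avoids enumerating them.

**Corollary 2.** *Under the hypotheses of Theorem 1, (B) can be decided with $\mathcal O(k\log k)$ arithmetic operations and comparisons.*

**Proof.** Assume $I\ne\emptyset$, and take $S$ and $\lambda$ from the proof of Theorem 1. By (2), the set $S_0=\{i\in I:u_i/d_i<\lambda\}$ lies in $S$, and $\lambda d_i=u_i$ on $S\setminus S_0$. Hence $\sum_{i\in S_0}d_i(\lambda d_i-u_i)=\delta$, so $S_0\ne\emptyset$ and $\lambda_{S_0}=\lambda$.

The least ratio is therefore attained by an initial segment of $I$, sorted by increasing $u_i/d_i$. Running sums give the ratios of all these segments. By Theorem 1, it suffices to test one segment with the least ratio. ■

The next theorem gives the sense in which an optimum can be found from a label that passes the test.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that (B) holds. Then there is a network with a node $j$ such that $\mathbf a$ and $\mathbf b$ are nondominated labels of $j$, $\Pi^*(j)=\boldsymbol\pi$, some solution of (minSum) has norm $\alpha$, and an optimal path extends $\mathbf b$. If (B) holds with $\|\mathbf b+\mathbf c^S\|<\alpha$, this path can be made the only optimal one.*

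**Proof.** Take $S$ as in (B) and $i\in S$, so that $a_i>b_i$. Since $\delta>0$, there is also an $l$ with $b_l>a_l$. Thus $k\ge2$, and neither vector dominates the other.

Put $\mathbf c=\mathbf c^S+\tau\mathbf e_i$, choosing $\tau\ge0$ so that $\|\mathbf b+\mathbf c\|=\alpha$. By (1),

$$\|\mathbf a+\mathbf c\|^2=\alpha^2+2\tau d_i.$$

Form a network from the following internally disjoint routes, each consisting of an arc of the stated cost followed by an arc of zero cost:

- two routes from $s$ to $j$, with costs $\mathbf a$ and $\mathbf b$;
- routes from $j$ to $t$ with costs $\mathbf c$ and $\boldsymbol\pi+\alpha\mathbf e_r$, for $r=1,\dots,k$;
- a direct route from $s$ to $t$, with cost $\alpha\mathbf e_1$.

Since $k\ge2$ and $\mathbf c\ge\boldsymbol\pi$, we have $\Pi^*(j)=\boldsymbol\pi$. Every path from $s$ to $t$ has norm at least $\alpha$, and hence component sum at least $\alpha$. So the direct route solves (minSum), and the path of cost $\mathbf b+\mathbf c$ is optimal.

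If $\|\mathbf b+\mathbf c^S\|<\alpha$, then $\tau>0$, and so $\|\mathbf a+\mathbf c\|>\alpha$. Also, components $i$ and $l$ of $\mathbf b+\mathbf c$ are positive, so its component sum exceeds $\alpha$. A small decrease of $\tau$ preserves both strict inequalities and makes $\|\mathbf b+\mathbf c\|<\alpha$. The direct route still solves (minSum), and the path of cost $\mathbf b+\mathbf c$ is now the only optimal one. ■

### 3.2. Ranking Algorithm

The second algorithm of [11] lists paths by nondecreasing $f_{sum}$. For completeness, we note that the accompanying bounds, Theorems 2 and 4 of [11], also need no Lagrange multipliers. Both are contained in the following standard comparison.

**Theorem 3.** *In any network as in Section 2,*

$$f_{sum}(p^*_{sum})\le f_{sum}(p^*_{norm})\le\sqrt k\,\|f(p^*_{norm})\|\le\sqrt k\,\|f(p^*_{sum})\|.$$

**Proof.** The outer inequalities hold by the definitions of the two paths. The middle one is the Cauchy–Schwarz inequality. ■

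## 4. EXAMPLES

### 4.1. Applying the Condition

Consider the labels $\mathbf a=(11,7,8)$ and $\mathbf b=(9,15,0)$ from Section 4.2 of [11], where $\boldsymbol\pi=(1,4,3)$ and $\alpha=\sqrt{470}$. Here $\mathbf u=(10,19,3)$, $\mathbf d=(2,-8,8)$, $\delta=42$, and $I=\{1,3\}$. The ratios are

$$\lambda_{\{1\}}=\tfrac{31}{2},\qquad\lambda_{\{3\}}=\tfrac{33}{32},\qquad\lambda_{\{1,3\}}=\tfrac{43}{34}.$$

Only $S=\{3\}$ needs to be tested. It gives $\mathbf b+\mathbf c^S=(10,19,33/4)$, whose squared norm is $529.0625>470$. So $\mathbf b$ may be discarded.

### 4.2. Passing the Condition Does Not Guarantee Optimality

Take two routes from $s$ to $j$ with costs $\mathbf a=(4,4)$ and $\mathbf b=(3,5)$, a single route from $j$ to $t$ with zero cost, and a direct route from $s$ to $t$ with cost $(7,0)$. The direct route solves (minSum), so $\alpha=7$.

We have $\boldsymbol\pi=\mathbf 0$, $\delta=1$, and $I=\{1\}$. The set $S=\{1\}$ is admissible because $\lambda_S=4\ge3$, and $\|\mathbf b+\mathbf c^S\|=\sqrt{41}<7$. Thus (B) holds. Yet the path through $\mathbf b$ has norm $\sqrt{34}$, while the path through $\mathbf a$ has norm $\sqrt{32}$. The vector $\mathbf c^S=(1,0)$ is not the cost of any path from $j$ to $t$.

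## 5. CONCLUSIONS

The optimality condition of [11] follows from a single finite choice. The subset with the least ratio $\lambda_S$ satisfies the sign conditions (2), and these give both its admissibility and the required norm inequality. For nonnegative costs and a valid upper bound, a label that fails the condition can safely be discarded. A label that passes cannot be excluded from all optimal paths on the basis of $\mathbf a$, $\mathbf b$, $\Pi^*(j)$, and $\alpha$ alone.
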